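# A short proof of the convergence rate of the three-stage estimator for high-dimensional generalised additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss amounts can be predicted from claim descriptions by a generalised additive model fitted in three stages: group lasso, adaptive group lasso, and a refit with a smoothness penalty. Manski et al. (2021) state a convergence rate for the refit. In this paper, we derive the rate from one comparison of objective values and one variance calculation. The setting is a fixed design with eigenvalue bounds, a variance function bounded above and below, uniformly smooth components, and consistent selection. We also prove selection consistency, under explicit conditions on the initial estimator, the signal strength and the tuning.

Our bound has no logarithmic factor. It implies the published bound for the fitted values. It also does so for the $L^2$ error of the components, provided that the number of active components is bounded or the smoothing is sufficiently light. In general, the penalty term of the $L^2$ bound needs an eigenvalue factor that the published statement omits, as we show by an example.

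**Keywords:** Adaptive group lasso; Convergence rate; Generalised additive models; High dimensional; Loss modelling; Penalised splines

## 1. Introduction

When an insurer sets a case reserve, much of what it knows about the claim is in the form of text. Lee et al. (2019) turned such text into covariates by means of word similarities. Manski et al. (2021) allowed one covariate for every word and fitted a generalised additive model (GAM) in three stages. The first two stages select a set $\hat S$ of covariates, and the third estimates a smooth function for each of them. The statistical support for the method is their Theorem 1, which bounds the squared error of the third stage by

$$
O_P\Big(s\gamma_2^{-2s}\,\frac{m\log(sm)}{n}\Big)+O_P\big(s^2\gamma_2^{-2s}m^{-2d}\big)+O_P(\Lambda_n),
\qquad \Lambda_n=\sum_{j\in\hat S}\lambda_{n3j}\,o_n. \tag{1}
$$

Here $n$ is the sample size, $s$ is the number of active components, and $m$ is the number of basis functions per component. The components have $d$ derivatives and roughness of order $o_n$. The $\lambda_{n3j}$ are smoothing parameters, and $\gamma_2^{2s}$ governs the smallest eigenvalue of the design.

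The only proof of this theorem known to us is the original one. It takes selection consistency from Yang & Maiti (2020), who extended the work of Huang et al. (2010) to exponential families. It then calculates with the cubic B-splines, localises the estimator by a convex combination of the kind used in van de Geer (2007), expands the likelihood at a spline approximant, and applies a concentration inequality.

Related estimators have been studied in depth. Kato (2012) analysed penalised least squares after selection in additive models. He allowed the selection to be wrong, and remarked that the problem becomes easy when it is right. Huang & Su (2021) treated penalised splines for general concave likelihoods, using a population-level maximiser and an eigenanalysis of the penalty.

We show that the theorem needs much less. If the likelihood is expanded at the true predictor, the problem lies between two least squares problems. The noise then enters only through its projection on a space of dimension at most $sm$. The tools are classical. The comparison of objective values is the "basic inequality" of Bühlmann & van de Geer (2011); see Bellec & Tsybakov (2016, Lemma 1) for a least squares version. The projection is the textbook variance calculation for linear regression. Our selection proof follows the primal–dual witness method of Wainwright (2009) and the similar argument of Huang et al. (2010).

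In summary, under Assumptions 1–3 below and consistent selection, we prove that

$$
\|\hat f-f\|_n^2=O_P(R_n),\qquad
\sum_j\|\hat f_j-f_j\|_2^2=O_P(\gamma_2^{-2s}R_n),\qquad
R_n=\frac{sm}{n}+s^2m^{-2d}+\Lambda_n, \tag{2}
$$

where $\|\cdot\|_n$ is the root mean square over the observations. The norm in the original theorem is not specified, so we treat both readings.

- For the fitted values, (2) implies (1).
- For the components, (2) implies (1) if $s$ is bounded, or if $\Lambda_n=O_P\{sm\log(sm)/n+s^2m^{-2d}\}$.
- For the components in general, (1) can fail under these assumptions. It holds once its last term is multiplied by $\gamma_2^{-2s}$.

We prove selection consistency directly under Assumption 4, so no lemma of Manski et al. (2021) or Yang & Maiti (2020) is used. Assumption 4 contains signal strength and tuning conditions beyond those listed by Yang & Maiti (2020). The bounds (2) hold equally under any other conditions that give consistent selection.

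Section 2 collects standard facts about splines, and section 3 sets out the model and the estimator. Section 4 gives the example. Sections 5 and 6 discuss the argument and conclude. The theorem and its proof are in the Appendix.

## 2. Design and Pre-processing

The covariates $X_{ij}$, for $1\le i\le n$ and $1\le j\le p$, are fixed and rescaled to $[0,1]$. The numbers $p$, $s$ and $m$ may grow with $n$. We write $C$ for constants that do not depend on $n$ or $j$, and $\|\cdot\|_2$ for the Euclidean or $L^2[0,1]$ norm. On $\mathbb R^n$ we use $\langle z,z'\rangle_n=z^Tz'/n$ and its norm $\|\cdot\|_n$. Inside this norm, a function stands for its vector of values at the observations.

Let $d\ge1$ be an integer. Let $\phi_1,\dots,\phi_m$ be the B-splines of a fixed order $l\ge\max(d,3)$, normalised to sum to one. The interior knots are simple, the end knots have multiplicity $l$, and the mesh ratio is bounded. For $v\in\mathbb R^m$, put $u_v=\sum_kv_k\phi_k$.

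We quote two standard facts. The first consists of the stability of the basis, the derivative formula and the end-point value (de Boor, 2001; DeVore & Lorentz, 1993, chapter 5):

$$
\|u_v\|_2^2\asymp m^{-1}\|v\|_2^2,\qquad
\|u_v'\|_2^2\asymp m\sum_{k<m}(v_{k+1}-v_k)^2,\qquad u_v(1)=v_m. \tag{3}
$$

The second is that there is a linear map $Q$ into the spline space such that, for $h$ in the Sobolev space $W_2^q$,

$$
\|(h-Qh)^{(r)}\|_2\le Cm^{r-q}\|h^{(q)}\|_2,\qquad 1\le q\le l,\quad 0\le r\le\min(q,2). \tag{4}
$$

See Schumaker (1981, Theorem 6.25 and Corollary 6.26).

The penalty matrix $D_j$ may be the curvature matrix or the difference matrix, defined respectively by

$$
v^TD_jv=\int_0^1(u_v'')^2\qquad\text{and}\qquad v^TD_jv=\sum_{k<m}(v_{k+1}-v_k)^2+v_m^2 .
$$

The second is the tridiagonal matrix used in the original proof.

## 3. Methodology

Section 3.1 gives the model, section 3.2 the estimator, and section 3.3 the conditions on its tuning.

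### 3.1 High-dimensional generalised additive model

The responses $y_i$ are independent, with densities $c(y)\exp\{y\theta_i-b(\theta_i)\}$, where

$$
\theta_i=f(X_i)=\sum_{j=1}^pf_j(X_{ij}).
$$

The errors $\varepsilon_i=y_i-b'(\theta_i)$ have mean zero and variance $b''(\theta_i)$. Let $T=\{j:f_j\ne0\}$ and $s=|T|$. Let $\Phi_j$ be the $n\times m$ matrix with entries $\phi_k(X_{ij})$, and write $\Phi\beta=\sum_j\Phi_j\beta_j$.

Additive components are determined only up to constants, so we allow any of them to be centred. Thus $\beta_j$ ranges either over $\mathbb R^m$ or over the coefficients of splines with mean zero, the mean being taken over $[0,1]$ or over the observations. In the second case $f_j$ is centred in the same way. Let $V_T$ be the space of such vectors $\beta$ with $\beta_j=0$ for $j\notin T$.

**Assumption 1.** For a constant $0<c_1\le1$, we have $c_1\le b''\le c_1^{-1}$ on $\mathbb R$.

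**Assumption 2.** There are constants $\gamma_0,\gamma_1>0$ and $0<\gamma_2<1/2$ such that

$$
\|\Phi\delta\|_n^2\ge\frac{\gamma_0\gamma_2^{2s}}{m}\|\delta\|_2^2\quad(\delta\in V_T),\qquad
\|\Phi_jv\|_n^2\le\frac{\gamma_1}{m}\|v\|_2^2\quad(v\in\mathbb R^m,\ j\le p).
$$

**Assumption 3.** The $f_j$ are uniformly bounded in $W_2^d$, and $\int(f_j'')^2\asymp o_n$ uniformly over $j\in T$. If the difference matrix is used, $o_n$ is bounded away from zero.

Assumptions 1 and 2 are parts of Assumptions 3 and 2 of Yang & Maiti (2020), with the lower eigenvalue bound applied on the active set, as it is in Manski et al. (2021). Assumption 3 is the smoothness condition of the latter paper, with the uniformity made explicit. Its last clause is automatic if some active component does not change with $n$.

The original proof takes for granted a vector $\beta^0\in V_T$ whose splines $f_j^0=u_{\beta_j^0}$ satisfy

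$$
\|f_j-f_j^0\|_2+\|f_j-f_j^0\|_n\le Cm^{-d},\qquad \beta_j^{0T}D_j\beta_j^0\le Co_n. \tag{5}
$$

In particular, $\|\Phi\beta^0-\theta\|_n\le Csm^{-d}$. We use Assumption 3 only through (5), which we verify for completeness.

On a knot interval $I$, the squares of the $l$ non-vanishing B-splines sum to at least $1/l$. By Assumption 2, $I$ therefore contains at most $l^2\gamma_1n/m$ of the points $X_{1j},\dots,X_{nj}$. For $e=f_j-Qf_j$ we have $\sup_Ie^2\le2|I|^{-1}\int_Ie^2+2|I|\int_I(e')^2$. Summing over $I$ and using (4) gives

$$
\|e\|_n^2\le C\big(\|e\|_2^2+m^{-2}\|e'\|_2^2\big)\le Cm^{-2d}.
$$

Take $f_j^0=Qf_j$, centred if required. Centring subtracts a constant of size $O(m^{-d})$, so the first part of (5) holds. For the curvature matrix, the second part follows from (4) with $q=r=2$. For the difference matrix, (3) and (4) give $\beta_j^{0T}D_j\beta_j^0\le C\|f_j^0\|_{W_2^1}^2=O(1)=O(o_n)$.

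### 3.2 The three-stage estimator

Let

$$
L(\beta)=\frac1n\sum_{i=1}^n\big[b\{(\Phi\beta)_i\}-y_i(\Phi\beta)_i\big].
$$

**Stage 1 – group lasso.** The initial estimator $\tilde\beta$ minimises $L(\beta)+\lambda_{n1}\sum_j\|\beta_j\|_2$.

**Stage 2 – adaptive group lasso.** The set $\hat S$ indexes the non-zero blocks of a minimiser of $L(\beta)+\lambda_{n2}\sum_jw_j\|\beta_j\|_2$. Here $w_j=1/\|\tilde\beta_j\|_2$, with $1/0=\infty$ and $\infty\cdot0=0$.

**Stage 3 – smoothing.** The final estimator $\hat\beta$ minimises

$$
L(\beta)+\frac12\sum_{j\in\hat S}\lambda_{n3j}\,\beta_j^TD_j\beta_j \tag{6}
$$

over vectors whose blocks vanish outside $\hat S$. We put $\hat f_j=u_{\hat\beta_j}$, and write $\hat f$ and $f^0$ for the additive functions with components $\hat f_j$ and $f_j^0$.

### 3.3 Tuning parameters

The $\lambda_{n3j}\ge0$ are arbitrary and may depend on the data. Of the first two stages, the theorem requires only that $P(\hat S=T)\to1$, which is also all that the original proof takes from them. The following condition is sufficient for this. Put

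$$
B_n=\min_{j\in T}\|\beta_j^0\|_2,\qquad
\rho_n=\sqrt{sm/n}+sm^{-d}+\lambda_{n2}B_n^{-1}\gamma_2^{-s}\sqrt{sm}.
$$

**Assumption 4.** We have $B_n>0$, and there are a constant $c_3>0$ and a sequence $r_n>0$ such that

$$
r_n\max_{j\notin T}\|\tilde\beta_j\|_2=O_P(1),\qquad P\Big(\min_{j\in T}\|\tilde\beta_j\|_2\ge c_3B_n\Big)\to1, \tag{7}
$$

$$
\gamma_2^{-s}\sqrt m\,\rho_n=o(B_n),\qquad \sqrt{\log(pm)/n}+\rho_n/\sqrt m=o(\lambda_{n2}r_n). \tag{8}
$$

Condition (7) is Assumption 5 of Yang & Maiti (2020). Condition (8) replaces their signal strength and tuning conditions, and we do not claim that it follows from them. Some addition to their list is needed. Their Assumption 6 involves $\lambda_{n2}$ only through $\lambda_{n2}r_n$, and (7) remains true when $r_n$ is decreased. Read literally, these conditions place no ceiling on $\lambda_{n2}$, although a large enough $\lambda_{n2}$ removes every covariate.

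For a fixed set of active functions and $m\to\infty$, we have $B_n\asymp\sqrt m$. Condition (8) then reduces to their lower bound on $\lambda_{n2}r_n$, together with $m/n\to0$, $\lambda_{n2}\to0$ and $r_n\sqrt m\to\infty$.

## 4. Analysis of an Example

In this section we show why (1) must be corrected for the componentwise error. The example has two covariates that nearly always agree and have opposite effects. We use inequalities (A.3) and (A.5) from the Appendix.

**Proposition 1.** For either penalty matrix, there is a sequence of normal models satisfying Assumptions 1–4 in which all three rates in (1) tend to zero, while $\|\hat f_1-f_1\|_2^2\ge1/180-o_P(1)$.

*Proof.* Let $p=s\to\infty$, $m=4^s$ and $\gamma_2=1/4$, so that $\gamma_2^{2s}=m^{-2}$. Use cubic splines with equally spaced knots, centred over $[0,1]$. With $g(x)=x^2-1/3$, set $f_2=-g$ and $f_j=g$ for $j\ne2$. The errors are standard normal. Assumptions 1 and 3 hold with $d=2$ and $o_n=1$.

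*The design.* Choose a prime $N\in[m^3,2m^3]$. Form an array with one row for each $(\alpha,\alpha')\in\{0,\dots,N-1\}^2$, whose $j$th entry is $\{(\alpha+j\alpha')\bmod N\}/N$. For a uniformly chosen row, any two entries are independent and uniform on the grid $\{0,1/N,\dots,1-1/N\}$. Stack $m^2$ copies of the array. In every copy but the first, overwrite column 2 with column 1. Then $n=m^2N^2\asymp m^8$.

The grid mean of a function $h$ differs from its integral by at most $N^{-1}\int|h'|$. By (3), every spline satisfies $\|u'\|_2\le Cm\|u\|_2$. Hence $u^2$ has grid mean $\{1+O(m^{-2})\}\|u\|_2^2$, and a centred $u$ has grid mean $O(m^{-2})\|u\|_2$. By pairwise independence, a sum $\sum_ju_j$ of centred splines has mean square $\{1+o(1)\}\sum_j\|u_j\|_2^2$ on the first copy. That copy holds a fraction $m^{-2}$ of the rows, and every column is uniform on the grid. Both parts of Assumption 2 now follow from (3).

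*Selection.* Take $\lambda_{n1}=\lambda_{n2}=m^{-3}$. Since all covariates are active, (A.5) applies to Stage 1 with $t=m^{-3}$. It gives $\|\tilde\beta-\beta^0\|_2=O_P(\sqrt s)$, whereas $B_n\asymp\sqrt m$. Also $\rho_n=O(sm^{-2})$, and $r_n$ may be as large as we wish. Thus Assumption 4 holds, and $P(\hat S=T)\to1$ by Lemma A.1.

*Smoothing.* Take $\lambda_{n31}=\lambda_{n32}=m^{-1/2}$, and $\lambda_{n3j}=m^{-3}$ for $j\ge3$. All three rates in (1) are then $O(m^{-1/2})$.

Let $\beta^*$ be $\beta^0$ with its first two blocks set to zero. Its penalty is $O(sm^{-3})$. Since $f_1(X_{i1})+f_2(X_{i2})$ vanishes outside the first copy, $\|\Phi\beta^*-\theta\|_n=O(m^{-1})$. By (A.3), the penalty of $\hat\beta$ is $O_P(m^{-2})$, and so

$$
\hat\beta_1^TD_1\hat\beta_1=O_P(m^{-3/2}).
$$

For the curvature matrix, it follows that $\hat f_1$ is uniformly within $o_P(1)$ of its tangent at zero. For the difference matrix, the Cauchy–Schwarz inequality gives

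$$
\sup_x\hat f_1(x)^2\le\max_k\hat\beta_{1k}^2\le m\,\hat\beta_1^TD_1\hat\beta_1=o_P(1).
$$

In both cases $\hat f_1$ is within $o_P(1)$ of an affine function. The squared $L^2$ distance from $g$ to the affine functions is $\int_0^1(x^2-x+1/6)^2dx=1/180$. ∎

By (5) and (3), the bound (1) also fails in this example for $\sum_j\|\hat f_j-f_j^0\|_2^2$ and for $\|\hat\beta-\beta^0\|_2^2$.

## 5. Discussion

The proof in section A.1 does the work of the whole original proof, and it omits four of its steps.

- It needs no formulae for the B-splines and no eigenvalues of the penalty, because the penalty is non-negative and has to be bounded only at $\beta^0$.
- It needs no localisation, because Assumption 1 is global and Assumption 2 is unchanged by rescaling $\delta$.
- It needs no separate bias term for the mean response, because the expansion is made at $\theta$, where the score has mean zero.
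- It needs no concentration inequality, because the second moment of the projected noise is a trace. This also removes the logarithm.

The lower eigenvalue bound enters this proof once, in passing from fitted values to components, and it multiplies all three terms by $\gamma_2^{-2s}$. The original proof makes the same division near its end, but does not carry the factor into the penalty term. Proposition 1 shows that the term cannot be left as printed.

The main inequality holds simultaneously for all smoothing parameters. It therefore covers values chosen by generalised cross-validation or restricted maximum likelihood, although it does not show that those choices make $\Lambda_n$ small. Assumption 1, which we inherit, covers the normal model for log losses. It excludes Poisson and logistic models with an unrestricted predictor.

## 6. Concluding Remarks

Under Assumptions 1–3 and consistent selection, the rate of the three-stage estimator follows from comparing its objective value with that of a spline approximant. Under Assumption 4, the same comparison also drives the proof of selection consistency. The example suggests a caution for work with text. When two words give almost the same covariate, the predicted losses may be accurate even though the separate word effects are not.

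## A. Appendix: Theory of the Three-Stage Estimator

We state the selection result and the convergence rate, and then prove both from one inequality.

**Lemma A.1.** Under Assumptions 1–4, $P(\hat S=T)\to1$.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that $P(\hat S=T)\to1$, as is the case under Assumption 4. Let $\lambda_{n3j}\ge0$ be arbitrary, possibly depending on the data, and put

$$
R_n=\frac{sm}{n}+s^2m^{-2d}+\sum_{j\in\hat S}\lambda_{n3j}\,o_n .
$$

Then

$$
\|\hat f-f\|_n^2=O_P(R_n), \tag{A.1}
$$

$$
\sum_{j=1}^p\|\hat f_j-f_j\|_2^2=O_P(\gamma_2^{-2s}R_n). \tag{A.2}
$$

Both bounds also hold with $f^0$ and $f_j^0$ in place of $f$ and $f_j$.

The terms of $R_n$ are the costs of estimating $sm$ coefficients, of replacing the components by splines, and of smoothing. When $R_n$ is random, $O_P(R_n)$ means $R_n\cdot O_P(1)$.

### A.1 Proof of Theorem 1

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\Phi V_T$, and put $Z=\|\Pi\varepsilon\|_n$. The matrix $\Pi$ is non-random and has trace at most $sm$, so

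$$
EZ^2=\frac1n\sum_i\Pi_{ii}\,b''(\theta_i)\le\frac{sm}{c_1n}.
$$

Hence $Z^2=O_P(sm/n)$ by Markov's inequality.

Let $J$ be any real-valued penalty, and let $\beta$ minimise $L+J$ over $V_T$. For any $\beta^*\in V_T$, write $x=\|\Phi\beta-\theta\|_n$ and $a=\|\Phi\beta^*-\theta\|_n$. Expand $b$ to second order at $\theta_i$ on both sides of $L(\beta)+J(\beta)\le L(\beta^*)+J(\beta^*)$. By Assumption 1,

$$
\frac{c_1}2x^2+J(\beta)\le\frac{a^2}{2c_1}+J(\beta^*)+\langle\varepsilon,\Phi(\beta-\beta^*)\rangle_n .
$$

In the inner product we may replace $\varepsilon$ by $\Pi\varepsilon$, so it is at most $Z(x+a)$. Since $Zx\le c_1x^2/4+Z^2/c_1$ and $Za\le(a^2+Z^2)/(2c_1)$, we obtain

$$
\frac{c_1}4\|\Phi\beta-\theta\|_n^2+J(\beta)\le J(\beta^*)+\frac{\|\Phi\beta^*-\theta\|_n^2+2Z^2}{c_1}. \tag{A.3}
$$

On the event $\{\hat S=T\}$, apply (A.3) to the penalty in (6), with $\beta=\hat\beta$ and $\beta^*=\beta^0$. We have $J(\hat\beta)\ge0$, while (5) gives $J(\beta^0)\le C\Lambda_n$ and $a\le Csm^{-d}$. With the triangle inequality,

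$$
\|\hat f-f\|_n^2+\|\hat f-f^0\|_n^2\le C\big(Z^2+s^2m^{-2d}+\Lambda_n\big). \tag{A.4}
$$

The event has probability tending to one, so (A.1) follows. On the same event, (3) and Assumption 2 give

$$
\sum_j\|\hat f_j-f_j^0\|_2^2\le\frac Cm\|\hat\beta-\beta^0\|_2^2\le C\gamma_2^{-2s}\|\hat f-f^0\|_n^2 .
$$

Together with (A.4) and $\sum_j\|f_j^0-f_j\|_2^2\le Csm^{-2d}$, this proves (A.2). ∎

### A.2 Proof of Lemma A.1

We solve Stage 2 on the active set, and check that this solution also solves the full problem.

*The restricted problem.* Let $J(\beta)=\sum_{j\in T}t_j\|\beta_j\|_2$, where $0\le t_j\le t$. By Assumptions 1 and 2, $L+J$ is strongly convex on $V_T$, so it has a unique minimiser $\check\beta$ there. Take $\beta=\check\beta$ and $\beta^*=\beta^0$ in (A.3), whose derivation did not involve $\hat S$. With $\tau=t\gamma_2^{-s}\sqrt{sm/\gamma_0}$, Assumption 2 gives

$$
J(\beta^0)-J(\check\beta)\le t\sqrt s\,\|\check\beta-\beta^0\|_2\le\tau(x+a).
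$$

Thus $x^2\le C(\tau x+\tau a+a^2+Z^2)$, and so $x\le C(Z+a+\tau)$. Using Assumption 2 again,

$$
\|\Phi\check\beta-\theta\|_n+\frac{\gamma_2^{s}}{\sqrt m}\|\check\beta-\beta^0\|_2\le C\big(Z+sm^{-d}+t\gamma_2^{-s}\sqrt{sm}\big). \tag{A.5}
$$

This bound uses only Assumptions 1–3.

*Active covariates are kept.* Work on the event in (7), and take $t_j=\lambda_{n2}w_j$ and $t=\lambda_{n2}/(c_3B_n)$. The right side of (A.5) is $O_P(\rho_n)$. By (8), $\|\check\beta-\beta^0\|_2=o_P(B_n)$. With probability tending to one, therefore, $\check\beta_j\ne0$ for every $j\in T$.

*Inactive covariates are excluded.* Put $G_j=\Phi_j^T\{y-b'(\Phi\check\beta)\}/n$, where $b'$ acts entrywise. Assumption 1 gives

$$
Ee^{z\varepsilon_i}=\exp\{b(\theta_i+z)-b(\theta_i)-zb'(\theta_i)\}\le e^{z^2/(2c_1)}.
$$

By Assumption 2 and Chernoff's bound, each entry of $\Phi_j^T\varepsilon/n$ exceeds $z>0$ in absolute value with probability at most $2\exp\{-c_1mnz^2/(2\gamma_1)\}$. A union bound over the $pm$ entries gives $\max_j\|\Phi_j^T\varepsilon/n\|_2=O_P(\sqrt{\log(pm)/n})$. Assumptions 1 and 2 also give

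$$
\max_j\|G_j-\Phi_j^T\varepsilon/n\|_2\le c_1^{-1}\sqrt{\gamma_1/m}\;\|\Phi\check\beta-\theta\|_n=O_P(\rho_n/\sqrt m).
$$

By (8), $\max_j\|G_j\|_2=o_P(\lambda_{n2}r_n)$. By (7), with probability tending to one, $\|G_j\|_2<\lambda_{n2}w_j$ for every $j\notin T$.

Let $F$ be the Stage 2 objective. The convexity of $L$ and the first-order condition for $\check\beta$ on $V_T$ give, for every admissible $\beta$,

$$
F(\beta)-F(\check\beta)\ge\sum_{j\notin T}\big(\lambda_{n2}w_j-\|G_j\|_2\big)\|\beta_j\|_2 .
$$

With probability tending to one, every minimiser of $F$ therefore lies in $V_T$ and equals $\check\beta$, whose active blocks are all non-zero. Hence $P(\hat S=T)\to1$. ∎
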